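# Convergence of the Steepest Descent Method for Minimizing Nearly Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $C^1$ quasiconvex function, Armijo's steepest descent iterates either converge to a stationary point, or form an unbounded minimizing sequence for a function with no minimizer. We ask how much quasiconvexity this alternative needs. We allow the points of a sublevel set at distance $r$ from a nonstationary boundary point to lie up to $r\epsilon(r)$ beyond the tangent hyperplane, where $\epsilon\ge0$ is concave and nondecreasing. In $\mathbb R^n$, $n\ge3$, the alternative holds for all such $C^1$ functions if and only if $\epsilon\equiv0$. All bounded sequences of iterates converge, however, if and only if $\epsilon(r)=O(r)$. If the gradient is locally $a$-Hölder and $\epsilon(r)=O(r^b)$, bounded sequences converge when $(1+a)(1+b)>2$. When $(1+a)(1+b)<2$ and $n\ge3$, they may diverge under a quadratic decrease test.

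**Key Words.** Steepest descent methods, Armijo's line search, quasiconvex functions, sets of positive reach, self-contracted curves.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. The steepest descent iteration is

$$x^{k+1}=x^k-t_kg^k,\qquad g^k=\nabla f(x^k),\qquad k=0,1,\dots, \tag{1}$$

and Armijo's rule (Ref. 1), with parameter $\alpha\in(0,1)$, takes

$$t_k=\max\{t\in\{1,\tfrac12,\tfrac14,\dots\}: f(x^k-tg^k)\le f(x^k)-\alpha t\|g^k\|^2\}. \tag{2}$$

For quasiconvex $f$, Kiwiel and Murty (Ref. 2) proved the following alternative:

**(KM)** The sequence $\{x^k\}$ converges to a stationary point, or else $f$ has no minimizer, $\|x^k\|\to\infty$, and $f(x^k)\downarrow\inf f$.

Their note ends with an example showing that quasiconvexity cannot simply be dropped. We ask by how much it can be relaxed.

A *modulus* is a concave nondecreasing function from $(0,\infty)$ to $[0,\infty)$, extended by $0$ at $0$. We say that $f$ has *defect* $\epsilon$ on a set $B$ if $\epsilon$ is a modulus and

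$$\langle\nabla f(x),y-x\rangle\le\epsilon(\|y-x\|)\,\|y-x\|\,\|\nabla f(x)\|\quad\text{whenever }x,y\in B,\ f(y)\le f(x). \tag{3}$$

Defect $0$ on $\mathbb R^n$ is quasiconvexity [Ref. 3, Theorem 9.1.4]. Defect $\kappa r$ means that, at each nonstationary point, an open ball of radius $1/(2\kappa)$ touches the sublevel set from outside without meeting it. We say that $\nabla f$ has modulus $\omega$ on $B$ if $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ there. The decisive quantity is

$$Q(r):=\epsilon(r)\,\omega\big(r\epsilon(r)\big)/r.$$

**Theorem 1.1. Convergence.** Let $\{x^k\}$ be generated by (1)–(2) and put $\beta=\alpha$. More generally, let it satisfy (1) and Assumption 2.1 below.

(i) Suppose that, near a cluster point $\bar x$, $f$ has defect $\epsilon$ and $\nabla f$ has modulus $\omega\not\equiv0$, with $Q(r)\to0$ as $r\downarrow0$. Then $x^k\to\bar x$ and $\nabla f(\bar x)=0$. If $\epsilon(r)=O(r)$, continuity of $\nabla f$ suffices.

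(ii) There is $\eta>0$, depending only on $n$, such that (KM) holds whenever $f$ has defect $\epsilon\le\eta$ on $\mathbb R^n$, $\nabla f$ has modulus $\omega$ on $\mathbb R^n$, and $Q\le\eta\beta$.

**Theorem 1.2. Divergence.** Let $n\ge3$, and let $\epsilon\not\equiv0$ be a modulus. In each case below, there exist a $C^1$ function $f$ that attains its minimum and has defect $\epsilon$ on $\mathbb R^n$, and a sequence (1) with the stated properties.

(i) With no further assumption: (2) holds, $\|x^k\|\to\infty$, and $\lim f(x^k)>\min f$.

(ii) If $\epsilon(r)/r$ is unbounded: (2) holds, and $\{x^k\}$ is bounded but does not converge.

(iii) If $\omega$ is a modulus with $\omega(0+)=0$ and $\limsup_{r\downarrow0}Q(r)=\infty$: $\{x^k\}$ is bounded but does not converge, and $\nabla f$ has modulus $\omega$ on an open ball containing its closure. The test $f(x^k-tg^k)\le f(x^k)-t^2\|g^k\|^2$ holds at $t=t_k$ and fails at $t=4t_k$.

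Thus, for $n\ge3$ and rule (2), a defect $\epsilon$ guarantees (KM) exactly when $\epsilon\equiv0$. It guarantees convergence of bounded sequences exactly when $\epsilon(r)=O(r)$.

The closest earlier convergence results are those of Ref. 2 and, for convex functions, Ref. 4. Their quasi-Fejér argument does not carry over directly: under (3), it produces an error proportional to the length of the path, whereas the line search controls only the sum of the squared steps. Results based on the Kurdyka–Łojasiewicz inequality (Refs. 5–6) do not cover our functions, since even smooth convex functions may violate that inequality (Ref. 7). We prove Theorem 1.1 in Section 2 and Theorem 1.2 in Section 3. Consequences and further related work are discussed in Section 4.

## 2. Convergence of Steepest Descent

Only two properties of the line search are needed.

**Assumption 2.1.** The sequence (1) has $t_k>0$ and satisfies:

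(A1) for some $\beta>0$ and all $k$, $f(x^{k+1})\le f(x^k)-\beta\|x^{k+1}-x^k\|^2$;

(A2) every cluster point of $\{x^k\}$ is stationary.

Rule (2) gives (A1) with $\beta=\alpha$, because $t_k\le1$. Both properties hold for all the rules in Assumption 2.1 of Ref. 2, including (2). Indeed, (A2) is Lemma 2.2 there, whose proof does not use quasiconvexity. Dividing $f$ by $\beta$, we assume from now on that $\beta=1$.

The plan is to extract a subsequence that is almost self-contracted. The first lemma controls such sequences. It reduces, by induction, to the mean-width argument of Refs. 8–9.

**Lemma 2.1.** There are $C\ge1$ and $\zeta\in(0,1/(4C)]$, depending only on $n$, with the following property. If $p_0,\dots,p_I\in\mathbb R^n$ satisfy

$$\|p_{i+1}-p_l\|\le\|p_i-p_l\|+\zeta\|p_{i+1}-p_i\|,\qquad 0\le i<l\le I, \tag{4}$$

then $\sum_{i<I}\|p_{i+1}-p_i\|\le C\|p_I-p_0\|$.

**Proof.** Put $\mu=1/(2n+2)$. Let $\gamma$ be the normalized measure of the set of unit vectors within $\sqrt\mu/2$ of a given unit vector. Set $C=12/(\gamma\sqrt\mu)$ and $\zeta=\mu/C$.

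We use induction on $I$, the case $I\le1$ being trivial. Summing (4) and applying the induction hypothesis to $p_i,\dots,p_j$, we get

$$\|p_j-p_l\|\le\|p_i-p_l\|+\mu\|p_j-p_i\|,\qquad i<j<l. \tag{5}$$

In particular, $\|p_j-p_I\|\le2\|p_0-p_I\|$ for all $j$.

Fix $i$ with $p_{i+1}\ne p_i$. By (4) and the triangle inequality, $\|p_l-p_i\|\ge\|p_{i+1}-p_i\|/3$ for $l>i$. Squaring (5) shows that the unit vectors $e_l=(p_l-p_i)/\|p_l-p_i\|$, $l>i$, have pairwise inner products at least $-\mu$.

Let $v$ be the point of least norm in their convex hull. It is a convex combination of at most $n+1$ of them, so $\|v\|^2\ge1/(n+1)-\mu=\mu$. Moreover, $\langle v,e_l\rangle\ge\|v\|^2$. Hence every unit vector $\xi$ within $\sqrt\mu/2$ of $v/\|v\|$ satisfies

$$\langle\xi,p_l-p_i\rangle\ge(\sqrt\mu/6)\|p_{i+1}-p_i\|\qquad\text{for all }l>i.$$

The functions $M_i(\xi)=\min_{l\ge i}\langle\xi,p_l\rangle$ are nondecreasing in $i$. By the last inequality, the mean of $M_{i+1}-M_i$ over the unit sphere is at least $(\gamma\sqrt\mu/6)\|p_{i+1}-p_i\|$. Since $M_I-M_0\le2\|p_I-p_0\|$, summation completes the induction. □

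Set

$$m=1+10/\zeta,\qquad \eta=1/(144m^4).$$

In the next three lemmas, $B$ and $B'$ are the closed balls with center $z$ and radii $R$ and $R/4$, where $0<R\le\infty$. We suppose that $f$ has defect $\epsilon$ and $\nabla f$ has modulus $\omega$ on $B$, and that

$$\epsilon(r)\le\eta,\qquad Q(r)\le\eta,\qquad\text{for }0<r\le R. \tag{6}$$

**Lemma 2.2.** Let $x,y\in B'$, $f(y)\le f(x)$, $t\in[0,1]$, and $q=x+t(y-x)$. Then there is $p$ with $f(p)\le f(x)$ and $\|p-q\|\le3\eta\|q-x\|$.

**Proof.** Put $L=\|y-x\|$. For $N>0$, let $p_N$ minimize $\|p-q\|^2+N[f(p)-f(x)]_+^2$ over $\mathbb R^n$. Comparison with $p=x$ gives $\|p_N-q\|\le tL$. Hence $p_N\in B$, $\|x-p_N\|\le2tL\le R$, and $\|y-p_N\|\le L$.

If $p_N\ne q$, the optimality condition shows that $f(p_N)>f(x)$ and that $\nabla f(p_N)$ is a positive multiple of $q-p_N$. Apply (3) at $p_N$ to the points $x$ and $y$, and add the results with weights $1-t$ and $t$. This yields

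$$\|q-p_N\|\le(1-t)2\eta tL+t\eta L\le3\eta tL.$$

As $N\to\infty$, we have $[f(p_N)-f(x)]_+\to0$. Any cluster point of $p_N$ has the required properties. □

The next estimate does not involve the length of the path.

**Lemma 2.3.** Let $k<l$ and $\delta_j=f(x^j)-f(x^l)$. Suppose that $x^l\in B'$, $m^2\sqrt{\delta_k}\le R/4$, and

$$\|x^j-x^l\|\le m\sqrt{\delta_j},\qquad k\le j\le l. \tag{7}$$

Then every $y\in B'$ with $f(y)\le f(x^l)$ satisfies $\|x^l-y\|\le\|x^k-y\|+10\sqrt{\delta_k}$.

**Proof.** Move the origin to $x^l$. Take $i\in[k,l)$ with $\delta:=\delta_i>0$, and let $i'>i$ be the first index with $\delta_{i'}\le\delta/4$. It suffices to prove

$$\|x^{i'}-y\|\le\|x^i-y\|+5\sqrt\delta. \tag{8}$$

Indeed, we may start at $i=k$ and repeat until $\delta_{i'}=0$, when $x^{i'}=x^l$ by (7). The errors sum to at most $10\sqrt{\delta_k}$.

Put $\rho=m^2\sqrt\delta$, $r=3\rho$, and $s=r\epsilon(r)\le3\eta\rho$. The points $x^i,\dots,x^{i'}$ have norms at most $m\sqrt\delta\le\rho/2$. Let $q=y$ if $\|y\|\le\rho$, and $q=\rho y/\|y\|$ otherwise. Lemma 2.2 provides $p$ with $f(p)\le f(0)$ and $\|p-q\|\le3\eta\rho$.

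Write $\nabla f(p)=\|\nabla f(p)\|e$ with $\|e\|=1$, and put $p'=p-se$. If $\|w-p'\|\le s$, then $w\in B$, $\|w-p\|\le2s$, and $\langle\nabla f(p),w-p\rangle\le0$. By concavity of $\omega$ and (6),

$$f(w)\le f(p)+2s\,\omega(2s)\le f(0)+4r^2Q(r)\le f(0)+\delta/4.$$

Let $i\le j<i'$ and $g^j\neq0$. The point $w=p'+sg^j/\|g^j\|$ then satisfies $f(w)\le f(x^j)$ and $\|w-x^j\|\le r$. So (3) gives $\langle g^j,w-x^j\rangle\le s\|g^j\|$, that is, $\langle g^j,p'-x^j\rangle\le0$. Consequently, for all $i\le j<i'$,

$$\|x^{j+1}-p'\|^2\le\|x^j-p'\|^2+\|x^{j+1}-x^j\|^2.$$

Summing and using (A1), we obtain $\|x^{i'}-p'\|\le\|x^i-p'\|+\sqrt\delta$. Since $\|p'-q\|\le6\eta\rho\le\sqrt\delta$, it follows that

$$\|x^{i'}-q\|\le\|x^i-q\|+3\sqrt\delta. \tag{9}$$

This proves (8) if $q=y$. Otherwise, put $\hat y=y/\|y\|$. For $T\ge\rho$ and $\|x\|\le m\sqrt\delta$,

$$0\le\|x-T\hat y\|-T+\langle x,\hat y\rangle\le\frac{\|x\|^2}{2(T-\|x\|)}\le\sqrt\delta.$$

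Using this with $T\in\{\rho,\|y\|\}$ and $x\in\{x^i,x^{i'}\}$, we may replace $q$ by $y$ in (9) at a cost of $2\sqrt\delta$. □

**Lemma 2.4.** Suppose that $f(z)\le f(x^j)$ for all $j$. If

$$D_k:=\|x^k-z\|+\sqrt{f(x^k)-f(z)}\le R/(8m^2),$$

then $\|x^l-z\|\le m^2D_k$ for all $l\ge k$.

**Proof.** We use induction on $l$, the case $l=k$ being clear. By (A1), each step from $x^k$ onward has length at most $D_k$. Hence the induction hypothesis gives $x^k,\dots,x^l\in B'$.

Select indices backward, starting with $l$. If $i$ has just been selected, select next the largest $j\in[k,i)$ such that

$$\|x^j-x^i\|>(m-1)\sqrt{f(x^j)-f(x^i)}, \tag{10}$$

and stop if there is none. Denote the selected indices by $k_0<\dots<k_I=l$. Put $p_i=x^{k_i}$ for $i\le I$, and $p_{I+1}=z$. The stopping rule gives $\|p_0-z\|\le mD_k$.

Each index interval $[k_i,k_{i+1}]$ satisfies (7). For $j>k_i$, this follows from the maximality of $k_i$. For $j=k_i$, it follows by adding one step and using (A1). Apply Lemma 2.3 to this interval, with $y$ any of $p_{i+1},\dots,p_{I+1}$. By (10), its error term is at most

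$$\frac{10}{m-1}\|p_{i+1}-p_i\|=\zeta\|p_{i+1}-p_i\|.$$

Thus (4) holds for $p_0,\dots,p_{I+1}$, the inequality with $i=I$ being trivial. Lemma 2.1 now yields $\|x^l-z\|\le C\|p_0-z\|\le CmD_k\le m^2D_k$. □

**Proof of Theorem 1.1.** (i) Concavity of $\omega$ gives $Q(r)\ge\omega(1)\epsilon(r)^2$ for small $r$, so $\epsilon(r)\to0$. Hence (6) holds for $z=\bar x$ and some $R>0$. We have $f(x^k)\downarrow f(\bar x)$, and $D_k\to0$ along a subsequence. By Lemma 2.4, $x^k\to\bar x$, and $\bar x$ is stationary by (A2). On a compact ball, $\nabla f$ always has a modulus $\omega\not\equiv0$ with $\omega(0+)=0$. If $\epsilon(r)\le\kappa r$, then $Q(r)\le\kappa\,\omega(\kappa r^2)\to0$.

(ii) Here (6) holds with $R=\infty$. Suppose that some $z$ satisfies $f(z)\le f(x^k)$ for all $k$. Then Lemma 2.4 shows that $\{x^k\}$ is bounded. Applied again with $z$ a cluster point, it gives convergence, and the limit is stationary by (A2). If no such $z$ exists, then $f$ has no minimizer, $\{x^k\}$ has no cluster point, and $f(x^k)\downarrow\inf f$. □

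## 3. Divergence of Steepest Descent

One construction serves for all three cases of Theorem 1.2. The sublevel sets are thin wedges, and the iterates bounce between their two faces. Each face carries a shallow step that travels along the edge as the level decreases. This step pushes the iterates along with it.

We may take $n=3$, since dummy variables can be added. We may also replace $\epsilon$ by $\min\{\epsilon,1\}$, which preserves the hypotheses. Write $x=(u,v,w)$. Fix $C^\infty$ functions $\varphi,\psi:\mathbb R\to\mathbb R$ and a constant $c\ge4$ such that:

- $\varphi$ is convex, $\varphi(t)=0$ for $t\le1/4$, and $\varphi(t)=t-1/2$ for $t\ge3/4$;
- $\psi(0)=0$, $\psi'(0)=1$, $0\le\psi'\le1$, and $|\psi|\le1/8$;
- $|\varphi''|\le c$ and $|\psi''|\le c$.

Let $0<r_1\le1$ and $0<r_{j+1}\le r_j/10$. Further smallness conditions will be imposed later. Put

$$\theta_j=\epsilon(r_j)/(2c),\qquad h_j=r_j\theta_j,\qquad\sigma_j=2^{-j}\theta_j,\qquad\ell_j=h_j/\sigma_j=2^jr_j.$$

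Then $\theta_j\le1/8$, $h_{j+1}\le h_j/10$, $\sigma_{j+1}\le\sigma_j/2$, $\ell_{j+1}\le\ell_j/5$, and $2h_j\sigma_j\le\ell_j/16$. In case (i), set $e_j=1$, $b_j=j$, and $\kappa=\epsilon(1)/(2c)$. In cases (ii)–(iii), set $e_j=(-1)^j$, $b_j=1$, and $\kappa=0$.

**The iterates.** Stage 1 starts at $x^0=(0,0,h_1)$. In stage $j$, we have $x^k=(u_k,v_k,\pm h_j)$ and

$$x^{k+1}=x^k+m_k(e_j\theta_j,-\sigma_j,\mp1). \tag{11}$$

If $e_ju_k<b_j$, take $m_k=2h_j$ and remain in stage $j$. Otherwise, take $m_k=h_j+h_{j+1}$ and let $x^{k+1}$ start stage $j+1$.

Each stage changes $u$ by at most $3$, and so decreases $v$ by at most $3\cdot2^{-j}$. Thus $v_k\downarrow\lambda_*\ge-3$. In case (i), $u_k\to\infty$. In cases (ii)–(iii), $\|x^k\|\le4$, and both points $(\pm1,\lambda_*,0)$ are cluster points.

Assign to $x^k$ in stage $j$ the level $\lambda_k=v_k+\ell_j/2$. There is an affine function $U_j$ of slope $-e_j2^j$ such that $u_k=U_j(\lambda_k)$ throughout stage $j$. Let $\mu_j$ be the last level of stage $j$. All later levels are at most $\mu_j-2\ell_j/5$. Hence $\lambda_{k+1}\le\lambda_k-2h_j\sigma_j$ for every $k$ in stage $j$.

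Put $\tau_0=\infty$ and $\tau_j=\mu_j-\ell_j/8$. The intervals $J_j=[\tau_j,\tau_{j-1})$ partition $(\lambda_*,\infty)$, and $J_j$ contains the levels of stage $j$.

**The level sets.** Let $\chi_1\equiv1$. Let $\chi_{j+1}$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\mu_j-\ell_j/4]$ and to $0$ on $[\tau_j,\infty)$. Define

$$p_j(u,\lambda)=-e_jh_j\,\psi\big((u-U_j(\lambda))/r_j\big)-\kappa\,\varphi(j-1-u),$$

$$P_j(x,\lambda)=\ell_j\,\varphi\big((|w|+p_j(u,\lambda))/h_j\big),$$

$$F(x,\lambda)=v-\lambda+\sum_{j\ge1}\chi_j(\lambda)P_j(x,\lambda).$$

Since $p_j\le h_j/8$, the function $P_j$ vanishes for $|w|\le h_j/8$, and is therefore smooth. For $\lambda\in J_j$, only the first $j$ terms of the sum occur. In case (i), the term containing $\kappa$ makes all but finitely many $P_j$ vanish on each bounded set of points $x$.

Hence $F$ is smooth on $\mathbb R^3\times\Lambda$, where $\Lambda=\mathbb R$ in case (i) and $\Lambda=(\lambda_*,\infty)$ otherwise. Below, $\nabla F$ is the gradient in $x$, and $F_\lambda=\partial F/\partial\lambda$.

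**Lemma 3.1.** On $\mathbb R^3\times\Lambda$, we have $F_\lambda\le-1$ and, with $s=\|y-x\|$,

$$F(y,\lambda)\ge F(x,\lambda)+\langle\nabla F(x,\lambda),y-x\rangle-s\epsilon(s)\|\nabla F(x,\lambda)\|. \tag{12}$$

If $x^k$ belongs to stage $j$, then at $(x^k,\lambda_k)$,

$$F=0,\qquad\nabla F=(x^k-x^{k+1})/(m_k\sigma_j),\qquad F_\lambda=-(1+4^j). \tag{13}$$

**Proof.** We have $\partial_\lambda p_j=-2^j\theta_j\psi'\le0$, $\varphi'\ge0$, $P_j\ge0$, and $\chi_j'\le0$. This gives $F_\lambda\le-1$.

Every modulus satisfies $\epsilon(r)\min\{1,s/r\}\le\epsilon(s)$. Therefore, over a distance $s$ in $u$, the derivative $\partial_up_j$ varies by at most

$$\theta_j\min\{1,cs/r_j\}+\kappa\min\{1,cs\}\le\epsilon(s).$$

Since $\varphi$ is convex and nondecreasing, and $|w|$ is convex, it follows that

$$P_j(y,\lambda)\ge P_j(x,\lambda)+\langle\nabla P_j(x,\lambda),y-x\rangle-s\epsilon(s)|\partial_wP_j(x,\lambda)|.$$

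All nonzero $\partial_wP_j$ have the sign of $w$, so $\sum_j\chi_j|\partial_wP_j|=|\partial_wF|\le\|\nabla F\|$. Summation yields (12).

Near $(x^k,\lambda_k)$, we have $P_i=0$ for $i<j$, $\chi_j=1$, and $\chi_i=0$ for $i>j$. The term of $p_j$ containing $\kappa$ vanishes there too. At $(x^k,\lambda_k)$ itself, the argument of $\psi$ is $0$ and that of $\varphi$ in $P_j$ is $1$. Hence $P_j=\ell_j/2$, $\nabla F=(-e_j\theta_j,\sigma_j,\pm1)/\sigma_j$, and $F_\lambda=-1-2^j\theta_j/\sigma_j$. This is (13). □

Define $f_0(x)=\inf\{\lambda\in\Lambda:F(x,\lambda)\le0\}$. For $\lambda\in\Lambda$, the sign of $f_0(x)-\lambda$ is that of $F(x,\lambda)$, so $f_0$ is continuous and $f_0(x^k)=\lambda_k$. Where $f_0\in\Lambda$, the implicit function theorem shows that $f_0$ is smooth, with $\nabla f_0=\nabla F/|F_\lambda|$.

**Proof of Theorem 1.2.** We take $f=\Theta\circ f_0$, where $\Theta$ is nondecreasing and $\Theta(\lambda_*)=0$. Choose $\Theta'$ smooth and positive on $(\lambda_*,\infty)$ as follows. It equals $3\ell_j$ on $[\mu_j-\ell_j/16,\tau_{j-1})$. On $[\tau_j,\mu_j-\ell_j/16]$, it rises from $3\ell_{j+1}$ to $3\ell_j$, with $|\Theta''|$ bounded by an absolute constant. For $k$ in stage $j$, we then have

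$$f(x^k)-f(x^{k+1})\ge3\ell_j\cdot2h_j\sigma_j=6h_j^2,\qquad\|x^{k+1}-x^k\|^2\le5h_j^2. \tag{14}$$

By (13), the sequence satisfies (1) with some $t_k>0$.

In cases (i)–(ii), we lower $\Theta'$ in a small neighborhood of each $\lambda_k$, keeping it smooth and positive, so that

$$\Theta'(\lambda_k)=m_k\sigma_j(1+4^j).$$

This is possible because the right side is at most $2\ell_j(\sigma_j^2+\theta_j^2)<3\ell_j$. We take the neighborhoods so small that the decrease in (14) remains at least $5h_j^2$. Now (13) gives $x^{k+1}=x^k-g^k$, and $f(x^k)-f(x^{k+1})\ge\|g^k\|^2$. So rule (2) selects $t_k=1$, whatever $\alpha\in(0,1)$.

In each case we check below that $f\in C^1$, and that $\nabla f(x)\ne0$ only if $\lambda:=f_0(x)\in\Lambda$ and $\Theta'(\lambda)>0$. At such a point, $f(y)\le f(x)$ implies $F(y,\lambda)\le0=F(x,\lambda)$. Thus (3) follows from (12).

(i) Here $f_0$ is smooth on $\mathbb R^3$, and $f_0(0,v,0)=v$. Since $\Theta'(\lambda)\to0$ as $\lambda\downarrow\lambda_*$, we can extend $\Theta$ to a $C^1$ function that is strictly increasing on $[\lambda_*-1,\infty)$ and constant to the left of it. Then $f\in C^1$, and $\min f=\Theta(\lambda_*-1)<0=\lim f(x^k)$.

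(ii) Here $\epsilon(r)/r\to\infty$ as $r\downarrow0$, so we may require $r_j\le8^{-j}\theta_j$. Where $f_0\in J_j$, we have $\|\nabla f_0\|\le1+\sum_{i\le j}2/\sigma_i\le5/\sigma_j$. Hence

$$\|\nabla f\|\le15\ell_j/\sigma_j=15\cdot4^jr_j/\theta_j\le15\cdot2^{-j}.$$

So $\nabla f$ tends to zero on approaching the closed set $\{f_0=\lambda_*\}$. That set contains $(0,\lambda_*,0)$, and $f$ takes its minimum value $0$ on it. Therefore $f\in C^1$, with zero gradient on that set.

(iii) The hypothesis implies $\epsilon(r)/r\to\infty$. We again require $r_j\le8^{-j}\theta_j$, so that $f\in C^1$ as in (ii). The decrease test holds at $t_k$ by (14). The point $y=x^k-4t_kg^k$ has $|w|\ge3h_j$ and $v\ge v_k-8h_j\sigma_j$. Thus

$$F(y,\lambda_k)\ge-\ell_j/2-8h_j\sigma_j+\ell_j\varphi(23/8)>0,$$

so $f(y)>f(x^k)$, and the test fails at $4t_k$.

It remains to estimate the modulus of $\nabla f$ on the ball $\|x\|<5$. We choose the numbers $r_j$ successively. Drop the subscript $j$ from $r,h,\theta$, and let $\lesssim$ allow constants that depend on $j$ and the preceding stages, but not on $r_j$. In particular, they may depend on $\chi_j$. For $\|x\|<5$ and $\lambda\in J_j$, differentiation gives

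$$\|\nabla F\|\lesssim\frac1\theta,\qquad\|\nabla^2F\|\lesssim\frac1{h\theta},\qquad\|\nabla F_\lambda\|\lesssim\frac1h,\qquad|F_{\lambda\lambda}|\lesssim\frac1r.$$

Here we used $h=r\theta$, $\ell_j\lesssim r\le\theta$, and $P_j\lesssim1/\theta$. Differentiating $F(x,f_0(x))=0$ twice and using $|F_\lambda|\ge1$, we obtain $\|\nabla f_0\|\lesssim1/\theta$ and $\|\nabla^2f_0\|\lesssim1/(h\theta)$. Since $\Theta'\lesssim r$ and $|\Theta''|\lesssim1$ on $J_j$,

$$\|\nabla f\|\lesssim r/\theta,\qquad\|\nabla^2f\|\lesssim r/(h\theta).$$

Now $\theta\,\omega(h)/r\ge Q(r)/(2c)^2$, which is unbounded as $r\downarrow0$. We may therefore choose $r_j$ so that, wherever $\|x\|<5$ and $f_0(x)\in J_j$,

$$\|\nabla f(x)\|\le\omega(h_j)/3,\qquad\|\nabla^2f(x)\|\le\omega(h_j)/(3h_j). \tag{15}$$

Take two points of the ball at distance $s>0$. Let $i$ be the least index with $h_i\le s$, and put $S=\{x:f_0(x)\le\tau_{i-1}\}$. Within the ball, (15) and continuity give $\|\nabla f\|\le\omega(s)/3$ on $S$. Off $S$, they give $\|\nabla^2f\|\le\omega(s)/(3s)$, because $\omega(t)/t$ is nonincreasing. Split the segment joining the two points at its first and last points in $S$, if there are any. The gradients at its ends then differ by at most $\omega(s)$. □

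## 4. Discussion of Consequences and Related Results

First, convergence of bounded sequences survives nonlinear changes of variables. Let $f=q\circ\Phi$, where $q:\mathbb R^d\to\mathbb R$ is $C^1$ and quasiconvex, and $\Phi:\mathbb R^n\to\mathbb R^d$ is $C^1$ with $\Phi'(\bar x)$ surjective. Near $\bar x$, the norm $\|\nabla q(\Phi(x))\|$ is at most a constant times $\|\nabla f(x)\|$. Also, $f(y)\le f(x)$ implies $\langle\nabla q(\Phi(x)),\Phi(y)-\Phi(x)\rangle\le0$. Hence a constant multiple of any modulus of $\Phi'$ is a defect of $f$ near $\bar x$. By Theorem 1.1(i), a cluster point $\bar x$ is the limit of the whole sequence if either $\Phi'$ or $\nabla f$ is Lipschitz near $\bar x$.

Second, let $\omega(r)=Lr^a$ and $\epsilon(r)=\kappa r^b$, with $L,\kappa>0$ and $a,b\in(0,1]$. Then $Q(r)$ is a constant multiple of $r^{(1+a)(1+b)-2}$, which gives the threshold stated in the abstract. The stepsizes in Theorem 1.2(iii) satisfy Assumption 2.1 of Ref. 2, with the decrease function $\phi(t)=t^2$ and the factor $\gamma=4$. The threshold is thus sharp for that family of line searches, apart from the case of equality.

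Third, if $\nabla f$ is globally $L$-Lipschitz, Theorem 1.1(ii) yields all of (KM) for any constant defect not exceeding $\min\{\eta,\sqrt{\eta\beta/L}\}$. Theorem 1.2(i) shows that, for $n\ge3$, no such margin exists when the gradient is merely continuous.

Fourth, several ingredients have antecedents. Inequality (3) with a linear defect, and Lemma 2.2, parallel Federer's estimates for sets of positive reach (Ref. 10). Length bounds for quasiconvex descent curves go back to Ref. 8. In Ref. 9, they are extended to curves satisfying (5) with small $\mu$, and a bounded curve of infinite length is constructed under a weaker cone condition. Discrete counterparts for convex functions with Lipschitz gradients and short steps appear in Ref. 11. Inscribing a ball in a sublevel set, as in Lemma 2.3, is a standard device for quasiconvex subgradient methods (Ref. 12). Counterexamples built from prescribed sublevel sets appear in Ref. 7. The steps specific to the present problem are the backward selection (10), the length-free estimate of Lemma 2.3, and the traveling step of Section 3.

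Finally, some cases remain undecided here. Theorem 1.1 holds in every dimension, but we have proved sharpness only for $n\ge3$. For a prescribed modulus $\omega$, we have not settled the range $0<\limsup_{r\downarrow0}Q(r)<\infty$, nor shown that Theorem 1.2(iii) can be realized by rule (2) itself. Neither of these last two points affects the exact criteria for the class $C^1$.
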